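# Exact Limits of Switching-Fault Tolerance for Fully Actuated Systems on Compact Manifolds with Application to Attitude Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centrally synergistic hybrid controllers keep the target locally stable when their switching logic stops working, but they lose global convergence. This paper determines how many switching faults can be tolerated without that loss. The controller consists of $N$ logic units and a fault-free, memoryless smooth feedback that reads the state and their outputs. An unknown fixed set of $k<N$ units may behave adversarially, and the target must remain locally asymptotically stable even if all units do. We give the exact answer for fully actuated first- and second-order plants on a closed connected $n$-manifold $M$ with a finite target $\mathcal A$. If the Euler characteristic $\chi(M)$ equals $|\mathcal A|$, one healthy unit always suffices. Otherwise, units that share a clock and a state measurement can succeed if and only if more than $N/(n+1)$ of them are healthy. In that case, independent event-driven units tolerate at most $n-1$ faults, however large $N$ is, and $n$ hysteresis relays attain this bound. For attitude tracking, we obtain a three-relay controller that converges globally whenever any one relay works.

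## I. Introduction

Many tasks in robotics and aerospace require steering a system on a compact manifold to a point or a finite set. Attitude control is the standard example. Its target is one rotation in $\mathrm{SO}(3)$ or, equivalently, two antipodal unit quaternions in $\mathbb S^3$. Continuous feedback cannot do this globally [2], and discontinuous memoryless feedback is sensitive to arbitrarily small noise [3]. Hybrid feedback avoids both difficulties with a logic variable that switches with hysteresis [4]–[7].

Global convergence then depends on the switching logic. Tong and Cheng [1] showed that, for the usual quaternion controller, a switching fault can cause unwinding. They constructed a centrally synergistic family on $\mathbb S^n$ for which the antipodal target stays asymptotically stable when switching stops. This guarantee cannot be global, because a frozen controller is a continuous feedback. Synergistic designs have also been made resilient to unknown and switching control directions [8], with the controller's logic assumed to work. It remains to ask whether redundant logic can preserve *global* convergence under faults, and how much redundancy is needed.

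The classical remedy is majority voting over $2k+1$ replicas [9], supplemented by agreement protocols when faults are arbitrary, or Byzantine [10]. Voting presumes that healthy replicas agree, which need not hold inside a hysteresis band. Related obstructions are known for asynchronous consensus [11] and for metastable synchronizers [12]. In Byzantine agreement on vectors, the tolerable fraction of faults decreases with the dimension [13]. These results do not give the limits of feedback stabilization, where the dimension turns out to help.

The main contribution is the exact solution of this problem for fully actuated plants, in the fault model of Section II. Suppose that $\chi(M)\ne|\mathcal A|$.

1. With a shared clock and measurement, $k$ faults can be tolerated exactly when $N\ge k+\lfloor k/n\rfloor+1$. A healthy majority is thus required in general only when $n=1$. Memory and communication among the units cannot improve the bound.
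2. With independent event-driven units, which include synergistic switching mechanisms, $k<N$ faults can be tolerated exactly when $k\le n-1$. Copies of a single relay tolerate no fault, whatever voter combines them.

If $\chi(M)=|\mathcal A|$, every $k<N$ can be tolerated in both classes. This is the case for antipodal points on even-dimensional spheres. The bounds and constructions behind this classification are proved for general control-affine systems, under hypotheses on the equilibria and on a nominal feedback.

Several tools are borrowed. The lower bounds combine fast switching [22] with the general-position argument of dimension theory [17]. The constructions adapt rotating leaders [14], list decoding against a faulty majority [15], sample-and-hold descent of nonsmooth functions [16], and Asimov's round handles [18].

Section II formulates the problem, and Section III gives the main results. Section IV treats antipodal points and attitude tracking. Section V contains examples, and Section VI concludes. The longer proofs are in the Appendix.

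## II. Preliminaries and Problem Statement

### A. Notations and Lemmas

Manifolds are smooth and carry a Riemannian metric. A *closed* manifold is compact and has no boundary. We write $L_gV$ for the Lie derivative and $\operatorname{conv}$ for the convex hull. A *signal* is a piecewise constant function of time with finitely many switches on bounded intervals. We fix a smooth nondecreasing function $\varsigma$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$.

In dimension $n$, a *$j$-handle* is a copy of $D^j\times D^{n-j}$ attached along $\partial D^j\times D^{n-j}$; see [21] for the underlying Morse theory. A *round $j$-handle* is a copy of $\mathbb S^1\times D^j\times D^{n-j-1}$ attached along $\mathbb S^1\times\partial D^j\times D^{n-j-1}$. Cutting the circle into two arcs expresses it as a $j$-handle followed by a $(j+1)$-handle.

**Lemma 1** ([19, §52]). *An asymptotically stable equilibrium of a smooth vector field on an $\ell$-manifold has index $(-1)^\ell$.*

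**Lemma 2** (fundamental lemma of round handles [18]). *Let $n\ge4$. If a $2$-handle and a $3$-handle are attached along disjoint regions of the connected boundary of a compact $n$-manifold, the result is diffeomorphic to that manifold with one round $2$-handle attached.*

### B. Problem Formulation

Consider the smooth system
$$\dot x=f(x)+G(x)u,\qquad x\in X,\quad u\in\mathbb R^p, \tag{1}$$
on a connected manifold $X$, with a nonempty finite target $\mathcal A$. Given a closed connected manifold $M$ of dimension $n\ge1$, we call (1) *fully actuated on $M$* in either of two cases.

- *First order:* $X=M$ and $G(x)$ is onto $T_xM$.
- *Second order:* $X=TM$, the dynamics are $\nabla_{\dot y}\dot y=Z(y,\dot y)+B(y)u$ with $B(y)$ onto $T_yM$, and $\mathcal A$ consists of states at rest. We then identify $\mathcal A$ with a subset of $M$.

A controller has $N$ *logic units*, with outputs $q=(q_1,\dots,q_N)$ in finite sets $\mathbb Q_i$, and a *voter* $u=\kappa(x,q)$ that is smooth in $x$. Put $F(x,q)=f(x)+G(x)\kappa(x,q)$. We consider two classes of logic.

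*Clocked logic.* There is a period $\Delta>0$. At time $l\Delta$, unit $i$ chooses its output for the next period as an arbitrary function of $i$, of $l$, of $x$ on $[0,l\Delta]$, and of all outputs on $[0,l\Delta)$.

*Event-driven logic.* Unit $i$ is a hybrid system [20] with closed flow and jump sets $C_i,D_i$ covering $X\times\mathbb Q_i$. Its output is constant during flows, and its jump map depends only on $(x,q_i)$. For every $x$, some output $a$ satisfies $(x,a)\notin D_i$. The initial output is arbitrary.

The synergistic mechanisms in [1], [5], [6] are event-driven. So is the *relay* with smooth sensing function $h_i$ and width $\delta>0$, defined by $\mathbb Q_i=\{0,1\}$ and
$$\dot q_i=0\ \text{ if }(2q_i-1)h_i(x)\ge-\delta,\qquad q_i^+=1-q_i\ \text{ if }(2q_i-1)h_i(x)\le-\delta. \tag{2}$$

An *execution* is a solution of $\dot x=F(x,q)$ in which a fixed set of *faulty* units emit arbitrary signals while the *healthy* units follow their rules. In particular, faulty units may react to the current healthy outputs. The controller does not know the faulty set, and the voter never fails.

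**Definition 1.** A controller *tolerates $k$ faults* if the following hold.

- **(P1)** $\mathcal A$ is locally asymptotically stable for $\dot x=F(x,q(t))$, uniformly over all signals $q$.
- **(P2)** For every compact $K\subset X$ and neighborhood $U$ of $\mathcal A$, there is a time $T$ such that every maximal execution from $K$ with at most $k$ faulty units exists for all $t\ge0$ and lies in $U$ for $t\ge T$.

Property (P1) extends the fault tolerance of [1] from frozen to arbitrary switching. Property (P2) is the global requirement.

**Problem 1.** For which $0\le k<N$ is there a controller with $N$ units that tolerates $k$ faults?

## III. Main Results

We first derive necessary conditions. We then give one construction for each class of logic and show that the conditions and constructions match for fully actuated plants.

### A. Limits of Redundancy

**Lemma 3.** *Split the outputs as $q=(q',q'')$. Suppose that $0\in\operatorname{conv}_{q''}F(x^*,a,q'')$ for every $a$ in a set $\mathcal S$. Given $T$ and a neighborhood $U$ of $x^*$, the signal $q''$ can be chosen causally from $q'$ so that the solution from $x^*$ stays in $U$ on $[0,T]$, for as long as $q'$ takes values in $\mathcal S$.*

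*Proof.* For each $a\in\mathcal S$, fix a schedule for $q''$ of period $\tau$ along which $F(x^*,a,q'')$ has mean zero. Run this schedule while $q'=a$, and pause it otherwise. In a chart, $|\int_0^tF(x^*,q(s))\,ds|\le C\tau$. Gronwall's inequality gives $|x(t)-x^*|\le C\tau e^{Ct}$, so a small $\tau$ suffices. ∎

**Lemma 4.** *Let $E\subset X$ be a compact $d$-dimensional submanifold. For $j=1,\dots,J$, let $\{O_{j,a}\}_a$ be a finite open cover of $X$. There are smooth partitions of unity $\{\lambda_{j,a}\}_a$, with $\lambda_{j,a}=0$ outside $O_{j,a}$, that have the following properties.*

1. *Each $\lambda_{j,a}$ is identically $0$ or $1$ near each point of $\mathcal A$.*
2. *At every point of $E$, at most $d$ indices $j$ are undecided, where $j$ is called decided at $x$ if $\lambda_{j,a}(x)=1$ for some $a$.*

*Proof.* Take subordinate partitions $\rho_{j,a}$, and let $l$ bound the sizes of the covers. The image of $E$ under any $d+1$ of these functions is null in $\mathbb R^{d+1}$. We can therefore choose $c_{j,a}\in(0,1/(2l))$ so that no point of $E$ satisfies $d+1$ of the equations $\rho_{j,a}=c_{j,a}$, and no point of $\mathcal A$ satisfies any. By compactness, the same holds for the inequalities $|\rho_{j,a}-c_{j,a}|\le\nu$, for some $0<\nu<\min c_{j,a}$. Order each cover and put
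$$\tau_{j,a}=\varsigma\big((\rho_{j,a}-c_{j,a})/\nu\big),\qquad \lambda_{j,a}=\tau_{j,a}\prod_{b<a}(1-\tau_{j,b}).$$
At each point some $\rho_{j,a}\ge1/l$, so some $\tau_{j,a}=1$ and $\sum_a\lambda_{j,a}=1$. An undecided index has some $\tau_{j,a}\in(0,1)$. Both properties follow. ∎

The next theorem is proved in Appendix A.

**Theorem 1.** *Suppose that $\{x:f(x)\in\operatorname{im}G(x)\}$ lies in a compact $d$-dimensional submanifold $E$. Suppose also that every smooth feedback making $\mathcal A$ locally asymptotically stable has a closed-loop equilibrium outside $\mathcal A$. If a controller with $N$ units tolerates $k<N$ faults, then:*

1. *for clocked logic, $N-k>N/(d+1)$;*
2. *for event-driven logic, $k\le d-1$;*
3. *if all units are copies of one relay, $k=0$.*

### B. Fault-Tolerant Relay Control

Both constructions modify a smooth nominal feedback near its undesired invariant sets. Let $\Gamma$ be a hyperbolic equilibrium or closed orbit of the nominal closed loop. Let $S_z$ be the tangent space of its stable manifold at $z\in\Gamma$. Define $e(\Gamma)$ as the largest dimension, over $z\in\Gamma$, of the image of $\operatorname{im}G(z)$ in $T_zX/S_z$.

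**Assumption 1.** There are a smooth feedback $\kappa_0$ and a smooth proper function $W:X\to[0,\infty)$ with $W^{-1}(0)=\mathcal A$. With $f_0=f+G\kappa_0$, we have $L_{f_0}W\le0$, with equality exactly on $\mathcal A\cup\Lambda$. The set $\Lambda\subset X\setminus\mathcal A$ is a finite union of hyperbolic equilibria and closed orbits $\Gamma$ of $f_0$, each with $e(\Gamma)\ge1$.

Near $\Gamma$, split the normal coordinate into stable and unstable parts $y_s,y_u$, with norms adapted to the linearized flow. For every $K>0$, the function $V=|y_s|^2-K|y_u|^2$ satisfies, on some neighborhood $O_\Gamma$ and for some $c>0$,
$$V=0\text{ and }dV=0\ \text{ on }\Gamma,\qquad L_{f_0}V\le-c\operatorname{dist}(\cdot,\Gamma)^2. \tag{3}$$
For large $K$, the Hessian of $V$ at $z$ is negative definite on any given subspace that meets $S_z$ only at zero. We take the sets $O_\Gamma$ with disjoint compact closures that miss $\mathcal A$.

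For each $\Gamma$, choose finitely many *input fields* $g_i=Gw_i$, with $w_i$ smooth and compactly supported in $O_\Gamma$. Define
$$h_i=-L_{g_i}V,\qquad \kappa(x,q)=\kappa_0(x)+\alpha\sum_i\sigma_i(x,q)w_i(x)\quad\text{on }O_\Gamma, \tag{4}$$
and put $\kappa=\kappa_0$ elsewhere. The coefficients $\sigma_i$ depend on a width $\delta$. They will satisfy, for all $x$ and $q$,
$$|\sigma_i|\le C,\qquad \sum_ih_i\sigma_i\ge-C\delta, \tag{5}$$
with $C$ independent of $\delta$.

Fix $0<W_0<W_1$ such that $W_0<W<W_1$ on the closure of every $O_\Gamma$. On $\{W\le W_0\}$ and $\{W\ge W_1\}$, the closed loop is the nominal one for every signal. Hence (P1) holds and all solutions are bounded. To obtain (P2), it is enough to reach $\{W\le W_0\}$ in a time that is uniform on compact sets.

Call a class of executions *escaping* if, for every sufficiently small $\alpha$, there are $r,T_0>0$, **independent of $\delta$**, such that none of them stays within distance $r$ of $\Lambda$ for a time $T_0$. The next lemma is proved in Appendix B.

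**Lemma 5.** *Let Assumption 1 and (3)–(5) hold, and consider an escaping class. Choose $\alpha$ sufficiently small and then $\delta$ sufficiently small. For each $R$ there is a time $T_R$ such that every execution in the class that starts in $\{W\le R\}$ and lasts for a time $T_R$ reaches $\{W\le W_0\}$.*

For $N$ relays, we use one input field per relay near each $\Gamma$, together with
$$\sigma_i=\varsigma(h_i/\delta+6q_i-3)-\theta,\qquad \theta=\frac1{4N}. \tag{6}$$
Relay $i$ senses the corresponding function $h_i$ on each $O_\Gamma$, extended by zero. The next theorem is proved in Appendix C.

**Theorem 2.** *Let Assumption 1 hold, and suppose that $\operatorname{rank}G\ge N$ at every equilibrium in $\Lambda$. Then there are $N$ relays and a voter of the form (4), (6) that tolerate $N-1$ faults. The difference $\kappa-\kappa_0$ can be made arbitrarily small and supported arbitrarily close to $\Lambda$.*

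**Remark 1.** At an equilibrium, the relays act along linearly independent directions that all lie near one direction of negative curvature of $V$. A healthy relay that is on pushes harder than all the others can pull. A healthy relay that is off pulls weakly, but in a direction that the others cannot cancel. Along a closed orbit the relays take turns, so closed orbits place no restriction on $N$.

**Remark 2.** The proof also allows measurable faulty outputs with values in $[0,1]$. With these outputs the closed loop is a hybrid inclusion that satisfies the hybrid basic conditions. It is therefore semiglobally practically robust to small measurement errors and disturbances [20, Ch. 7].

### C. Construction for a Faulty Majority

With a common clock, the units can act in groups. The voter receives a short list of proposals, without knowing which one comes from a healthy group. It must make progress on all of them at once. The following lemma makes this possible near a saddle. Its proof is in Appendix D.

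**Lemma 6.** *Let $L\ge1$, let $e\in\{L-1,L\}$ with $e\ge1$, and put $D=\operatorname{diag}(I_e,-I_{L-e})$. Let $\mathcal H$ be a finite set. For $H\in\mathcal H$ and $c\in\{0,\dots,e\}$, there are smooth functions $\phi_{H,c}:\mathbb R^L\to\mathbb R$ with bounded gradients and closed sets $\Omega_{H,c}$ such that, for some $c_0,C>0$, the following hold.*

1. *If $c$ maximizes $\phi_{H,c}(\xi)$, then $\Omega_{H,c}$ contains the ball of radius $c_0$ about $\xi$.*
2. *For every list $\mathcal L$ of at most $L$ pairs $(H,c)$ with distinct $H$, there is a smooth map $\omega_{\mathcal L}:\mathbb R^L\to\mathbb R^L$ with*
$$|\omega_{\mathcal L}|\le C,\qquad \xi^\top D\omega_{\mathcal L}(\xi)\ge-C,\qquad \nabla\phi_{H,c}^\top\omega_{\mathcal L}\ge c_0\ \text{ on }\Omega_{H,c}\ \text{ for all }(H,c)\in\mathcal L. \tag{7}$$

The resulting controller is constructed in Appendix E.

**Theorem 3.** *Let Assumption 1 hold, let $0\le k<N$, and put $L=\lfloor N/(N-k)\rfloor$. Suppose that $\operatorname{rank}G\ge L$ and $e(\Gamma)\ge L-1$ at every equilibrium $\Gamma$ in $\Lambda$. Then some clocked controller with $N$ units tolerates $k$ faults.*

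### D. Exact Thresholds

It remains to supply a suitable nominal feedback. The next lemma, proved in Appendix F, follows Asimov's method while avoiding undesired local minima.

**Lemma 7.** *Let $M$ be a closed connected $n$-manifold, and let $\mathcal A\subset M$ be finite and nonempty. There is a smooth function $P:M\to[0,\infty)$ with $P^{-1}(0)=\mathcal A$ whose other critical points form finitely many isolated points and circles. Near each of these, in coordinates on $\mathbb R^n$ or $\mathbb S^1\times\mathbb R^{n-1}$,*
$$P=\mathrm{const}-|y_-|^2+|y_+|^2,\qquad \dim y_-\ge1. \tag{8}$$
*At the isolated points, also $\dim y_-\ge n-1$. If $n\ge4$ and $\chi(M)=|\mathcal A|$, then $P$ can be chosen so that only circles occur.*

We can now solve Problem 1. The proof is in Appendix G.

**Theorem 4.** *Let (1) be fully actuated on a closed connected $n$-manifold $M$, and let $0\le k<N$.*

1. *If $\chi(M)=|\mathcal A|$, then $k$ faults can be tolerated, both by $N$ clocked units and by $N$ relays.*
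2. *If $\chi(M)\ne|\mathcal A|$, then some controller with $N$ clocked units tolerates $k$ faults if and only if*
$$N-k>\frac{N}{n+1}.$$
3. *If $\chi(M)\ne|\mathcal A|$, then some controller with $N$ event-driven units tolerates $k$ faults if and only if $k\le n-1$. In that case, $k+1$ relays suffice.*

## IV. Application to Attitude Tracking

### A. Antipodal Points on $\mathbb S^n$

Consider the problem of [1], in which $\dot x=(I-xx^\top)u$ on $\mathbb S^n$ and $\mathcal A$ is a pair of antipodal points. Call a controller *consistent* if its logic does not distinguish $x$ from $-x$ and $\kappa(-x,q)=-\kappa(x,q)$.

**Corollary 1.** *For even $n$, every $k<N$ can be tolerated. For odd $n$, the exact conditions are those of Theorem 4, parts 2 and 3. Whenever a controller exists in either class, a consistent one exists.*

*Proof.* We have $\chi(\mathbb S^n)=2$ for even $n$ and $\chi(\mathbb S^n)=0$ for odd $n$. For consistency, apply Theorem 4 to $\mathbb{RP}^n$ with one target point. Its Euler characteristic is $1$ or $0$, respectively. Then lift the logic and the closed-loop vector fields to $\mathbb S^n$. ∎

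### B. Global Attitude Tracking with Three Relays

Let $\tilde Q=(\eta,\epsilon)$ and $\tilde\omega$ be the attitude and velocity errors. In the notation of [1], the error dynamics are
$$\dot{\tilde Q}=\tfrac12\tilde Q\odot(0,\tilde\omega),\qquad J\dot{\tilde\omega}=\Sigma\tilde\omega-\Xi+\tau,$$
where $J$ is the inertia and $\Sigma,\Xi$ are known functions of the state and the reference. The torque $\tau=\Xi-\Sigma\tilde\omega+Ju$ gives $\dot{\tilde\omega}=u$. This is a fully actuated second-order plant on $\mathrm{SO}(3)$.

By Theorem 4, tracking is possible with clocked logic when more than a quarter of the units are healthy, and with event-driven logic when $k\le2$ and $k<N$. These conditions are necessary already for a constant reference. We now write out the relay design.

Take $P=\epsilon^\top A\epsilon$ with $A=\operatorname{diag}(a_1,a_2,a_3)$ and $0<a_1<a_2<a_3$. Then $\dot P=\psi^\top\tilde\omega$, where $\psi=\eta A\epsilon-\epsilon\times A\epsilon$. For gains $k_1,k_2>0$ and a small $c>0$, put
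$$\kappa_0=-k_1\psi-k_2\tilde\omega,\qquad W=k_1P+\tfrac12|\tilde\omega|^2+c\,\psi^\top\tilde\omega.$$
Since $|\psi|^2\le CP$ and $|\dot\psi|\le C|\tilde\omega|$, the function $W$ is positive definite, and $\dot W$ is negative definite in $(\psi,\tilde\omega)$. The undesired equilibria are the three half-turns $\pm(0,\mathbf e_l)$ at rest.

Near the $l$th half-turn, write $\tilde Q=\pm(0,\mathbf e_l)\odot(\sqrt{1-|y|^2},y)$. The linearization is $\ddot y_i=-\mu_iy_i-k_2\dot y_i$, where
$$\mu_l=-\tfrac12k_1a_l,\qquad \mu_i=\tfrac12k_1(a_j-a_l)\quad\text{for }\{i,j,l\}=\{1,2,3\}.$$
It is hyperbolic. Let $\lambda$ be the negative root of $\lambda^2+k_2\lambda+\mu_l=0$. Then $\dot y_l-\lambda y_l$ is an unstable modal coordinate on which the input acts, so Assumption 1 holds. For small $c$, the function
$$V=\sum_{i=1}^3\Big(\tfrac12\dot y_i^2+\tfrac12\mu_iy_i^2+c\mu_iy_i\dot y_i\Big)-(\dot y_l-\lambda y_l)^2$$
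satisfies (3).

Let $v_1,v_2,v_3$ be unit vectors perpendicular to $\mathbf e_l$, at angles of $120^\circ$. Let $\beta$ be a cutoff supported in $O_\Gamma$ and equal to $1$ near the equilibrium. Set
$$b_i=\tfrac54\mathbf e_l+\tfrac12v_i,\qquad w_i=2\beta\big(\sqrt{1-|y|^2}\,I+y^\times\big)^{-1}b_i,\qquad h_i=-\beta\,b_i^\top\frac{\partial V}{\partial\dot y}, \tag{9}$$
where $y^\times$ is the cross-product matrix. The following is proved in Appendix H.

**Proposition 1.** *For sufficiently small $\alpha$ and then sufficiently small $\delta$, the controller (2), (4), (6), (9) with $N=3$ does not depend on the sign of $\tilde Q$ and tolerates two faults. If all three relays fail and follow any signal fixed independently of the initial state, the error still converges to zero from almost every initial state.*

**Remark 3.** The last statement covers stuck switching, the fault simulated in [1]. The first gives global tracking even when two of the three relays act adversarially.

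## V. Examples

Consider first three copies of the quaternion relay of [4], combined by majority. At a half-turn at rest, both relay values are admissible, and they command opposite torques. If the two healthy copies hold different values, the faulty copy decides the vote. By Lemma 3, it can keep the body near the half-turn for as long as it likes. Theorem 1 shows that no other voter makes identical relays fault tolerant. The three distinct relays of Proposition 1 tolerate two faults.

The table lists further cases of Theorem 4.

| Manifold and target | Fewest clocked units for $k$ faults | Largest $k$ with event-driven units |
|---|---|---|
| $\mathbb S^1$, any finite target | $2k+1$ | $0$ |
| $\mathbb S^2$ or the $2$-torus, one point | $k+\lfloor k/2\rfloor+1$ | $1$ |
| $\mathbb S^2$, two antipodal points | $k+1$ | unbounded |
| $\mathrm{SO}(3)$, one point | $k+\lfloor k/3\rfloor+1$ | $2$ |

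## VI. Conclusion

For fully actuated plants on closed manifolds, the tolerable number of switching faults is determined by the dimension, the Euler characteristic, and the number of target points. The results assume a fault-free memoryless voter and a fixed faulty set. The clocked construction also assumes a common clock and measurement. The amplitude $\alpha$ and width $\delta$ come from smallness arguments, and quantitative noise margins remain to be worked out.

## Appendix

### A. Proof of Theorem 1

In each part we divide the units into groups, write $q^j$ for the joint output of group $j$, and choose weights as in Lemma 4. Define
$$\bar\kappa(x)=\sum_q\Big(\prod_j\lambda_{j,q^j}(x)\Big)\kappa(x,q).$$
Near each point of $\mathcal A$, this feedback equals one frozen mode. By (P1), it makes $\mathcal A$ locally asymptotically stable. It therefore has an equilibrium $x^*\in E\setminus\mathcal A$. Since (1) is affine in $u$,
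$$\sum_q\Big(\prod_j\lambda_{j,q^j}(x^*)\Big)F(x^*,q)=0. \tag{10}$$

*Part 1.* Suppose that $N\ge(d+1)(N-k)$. Form $d+1$ groups, each with at least $N-k$ units, and put
$$O_{j,a}=\mathcal A\cup\big\{x:0\notin\operatorname{conv}\{F(x,q):q^j=a\}\big\}.$$
By (P1) and Lemma 3 with all units in $q''$, we have $0\notin\operatorname{conv}_qF(x,q)$ on a punctured neighborhood of $\mathcal A$. Hence $O_{j,a}$ is open.

For each $j$, these sets cover $X$. Otherwise, Lemma 3 would let the at most $k$ units outside group $j$ hold the state near an uncovered point for an arbitrarily long time, contrary to (P2). This execution is well defined because healthy outputs depend only on earlier outputs and on the state history.

By Lemma 4, some group $j$ is decided at $x^*$, say with value $a$. Then $x^*\in O_{j,a}\setminus\mathcal A$, which contradicts (10).

*Part 2.* Suppose that $k\ge d$. Let each unit be a group, and use the open covers $O_{i,a}=\{x:(x,a)\notin D_i\}$. Declare the at most $d$ units undecided at $x^*$ to be faulty. Start every other unit at its decided value, which it retains on a neighborhood of $x^*$. By (10) and Lemma 3, the faulty units can hold the state in that neighborhood for any prescribed time. This contradicts (P2).

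*Part 3.* Let $h$ and $\delta$ be the common sensing function and width. Choose disjoint intervals $[c_i-\nu,c_i+\nu]\subset(-\delta,\delta)$ that miss $h(\mathcal A)$. Put $\lambda_{i,1}=\varsigma((h-c_i)/\nu)$ and $\lambda_{i,0}=1-\lambda_{i,1}$. At most one unit is undecided at any point. The argument of part 2 then needs only one fault. ∎

### B. Proof of Lemma 5

*Choice of $\alpha$.* Fix any small $\rho>0$ for which the closed $\rho$-neighborhood $U_\Gamma$ of each $\Gamma$ lies in $O_\Gamma$. By (5), the speed on these sets has a bound $s$ that is independent of $q$, $\delta$, and $\alpha\le1$. Choose $w>0$ such that $L_{f_0}W\le-2w$ wherever $\rho/2\le\operatorname{dist}(x,\Gamma)\le\rho$. Put $\vartheta=w\rho/(4s)$.

Since $W$ is constant on $\Gamma$, there is a closed neighborhood $B_\Gamma$ of radius less than $\rho/2$ on which $W$ varies by at most $\vartheta$. Take $\alpha$ small enough for the escaping property, and so small that
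$$\dot W\le\tfrac12L_{f_0}W\quad\text{outside the interiors of the sets }B_\Gamma, \tag{11}$$
for all $q$ and $\delta$. This is possible because the correction in (4) has compact support away from $\mathcal A$.

Call an *episode* a time interval that starts when the state is in some $B_\Gamma$ and ends when its distance from $\Gamma$ first reaches $\rho$. At the last visit to $B_\Gamma$ in a completed episode, $W$ exceeds its value at the start by at most $\vartheta$. After that visit, $W$ decreases. It loses at least $w\rho/(2s)=2\vartheta$ while the distance grows from $\rho/2$ to $\rho$. Thus each completed episode lowers $W$ by at least $\vartheta$.

Between episodes, (11) applies. From $\{W\le R\}$ there are consequently at most $R/\vartheta$ completed episodes. The total time spent outside episodes with $W\ge W_0$ is also bounded. Indeed, $L_{f_0}W$ is bounded away from zero on the compact set $\{W_0\le W\le R\}\setminus\bigcup\operatorname{int}B_\Gamma$. These conclusions hold for every signal $q$.

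*Choice of $\delta$.* It remains to bound the length of an episode in the escaping class. By (3)–(5), on $U_\Gamma$,
$$\dot V\le-c\operatorname{dist}(x,\Gamma)^2+C\delta.$$
Put $t_1=\min\{1,r/(2s)\}$. Every interval of length $T_0+1$ spent in $U_\Gamma$ contains a subinterval of length $t_1$ on which the distance from $\Gamma$ is at least $r/2$. Over the whole interval, $V$ therefore decreases by at least
$$cr^2t_1/4-C\delta(T_0+1).$$
Since $r$ and $T_0$ do not depend on $\delta$, this is positive for small $\delta$. As $V$ is bounded on $U_\Gamma$, the episodes have uniformly bounded length. ∎

### C. Proof of Theorem 2

The coefficients (6) lie in $[-\theta,1-\theta]$. If $|h_i|\ge4\delta$, then $\sigma_i$ has the sign of $h_i$, whatever $q_i$ is. Hence $h_i\sigma_i\ge-4\delta$, and (5) holds. A healthy relay $j$ has $\sigma_j=q_j-\theta$ during flows. Its jumps cannot accumulate, because solutions are bounded and $h_j$ must change by at least $2\delta$ between jumps.

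By Lemma 5, it suffices to choose the input fields so that executions with a healthy relay $j$ are escaping.

*Case 1: $\Gamma=\{z\}$ is an equilibrium.* Since $e(\Gamma)\ge1$, we can choose $V$ and $b\in\operatorname{im}G(z)$ with $-\operatorname{Hess}V(b,b)=3/2$. Choose linearly independent $b_1,\dots,b_N\in\operatorname{im}G(z)$ so close to $b$ that
$$1<m_{il}:=-\operatorname{Hess}V(b_i,b_l)<2\quad\text{for all }i,l. \tag{12}$$
Take input fields with $g_i(z)=b_i$. Then $L_{g_l}h_i(z)=m_{il}$.

While $q_j=1$, we have $\sum_lm_{jl}\sigma_l\ge m_{jj}-2N\theta>1/2$. Since $f_0(z)=0$, there is an $r>0$, depending on $\alpha$ but not on $\delta$, such that within distance $r$ of $z$,
$$q_j=1\quad\Longrightarrow\quad\dot h_j\ge\alpha/4. \tag{13}$$
In a chart at $z$, choose a linear function $\ell_j$ with $\ell_j(b_j)=1$ and $\ell_j(b_l)=0$ for $l\ne j$. After reducing $r$,
$$q_j=0\quad\Longrightarrow\quad\dot\ell_j\le-\alpha\theta/2. \tag{14}$$

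Consider a time interval spent within distance $r$ of $z$. By (2) and (13), relay $j$ cannot switch from $1$ to $0$ after the first instant. The interval thus consists of at most two parts, with $q_j=0$ on the first and $q_j=1$ on the second. The functions $\ell_j$ and $h_j$ are bounded, so (13) and (14) bound both lengths independently of $\delta$.

*Case 2: $\Gamma$ is a closed orbit.* Let $\varphi$ be the phase on a tubular neighborhood, normalized by $L_{f_0}\varphi=1$ on $\Gamma$. Since $e(\Gamma)\ge1$, we can choose $V$ and an input field $g$ such that $-L_gL_gV\ge2c_1>0$ on an arc of $\Gamma$. Put $g_i=\beta_i(\varphi)g$. Here the smooth functions $\beta_i$ have disjoint supports in this arc, and $\beta_i=1$ on a closed interval $I_i$ of positive length.

For small $\alpha$ and $r$, we have $1/2\le\dot\varphi\le2$ within distance $r$ of $\Gamma$. A solution that stays there for four periods crosses all of $I_j$, and the crossing takes a time of at least $|I_j|/2$. During the crossing only relay $j$ acts.

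Both $h_j$ and $L_{f_0}h_j$ vanish on $\Gamma$. For small $r$, it follows that throughout the crossing,
$$(2q_j-1)\dot h_j\ge\alpha\theta c_1/2. \tag{15}$$
The relay therefore cannot jump after the first instant, and $h_j$ changes by at least $\alpha\theta c_1|I_j|/4$. For small $r$, this contradicts $|h_j|=O(r)$. None of these choices depends on $\delta$.

Finally, both $\alpha$ and the neighborhoods $O_\Gamma$ can be taken arbitrarily small. ∎

### D. Proof of Lemma 6

Write $\xi=(a,b)$ with $a\in\mathbb R^e$. The scalar $b$ is absent if $e=L$. Let $v_0,\dots,v_e$ be the unit vertices of a regular simplex centered at $0\in\mathbb R^e$. Then $v_c^\top v_{c'}=-1/e$ for $c\ne c'$, and $\sum_cv_c=0$ is their only linear relation up to scale.

If $e=L$, put $\phi_{H,c}=v_c^\top a$ and $\Omega_{H,c}=\{v_c^\top a\ge-1\}$.

If $e=L-1$, choose distinct numbers $b_H$ and let $\zeta(t)=\sqrt{1+t^2}$. For positive weights $\gamma_{H,c}$ and each injective map $\pi:\{0,\dots,e\}\to\mathcal H$, define
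$$\Sigma_\pi(b)=\sum_c\gamma_{\pi(c),c}\,\zeta'(b-b_{\pi(c)}).$$
This function has positive derivative and a unique zero $b_\pi$, which depends analytically on the weights.

We claim that the zeros $b_\pi$ are distinct for generic weights. Suppose that $\pi(c)\ne\pi'(c)$ and that $b_\pi=b_{\pi'}$ identically. The weight $\gamma_{\pi(c),c}$ does not occur in $\Sigma_{\pi'}$. Letting it tend to infinity gives $b_{\pi'}\equiv b_{\pi(c)}$. But $b_{\pi'}\to b_{\pi'(c)}$ as $\gamma_{\pi'(c),c}\to\infty$, a contradiction. Analyticity proves the claim.

Fix such weights and disjoint compact intervals $J_\pi$ with $b_\pi$ in their interiors. Choose smooth compactly supported maps $R_H:\mathbb R\to\mathbb R^e$ with $|R_H|\le1$ and
$$R_{\pi(c)}=v_c\quad\text{on }J_\pi.$$
These requirements are compatible because each $\pi$ is injective. For $\nu\in(0,1]$, put
$$\phi_{H,c}=\frac{v_c^\top(a-\nu R_H(b))}{\gamma_{H,c}}-\zeta(b-b_H),\qquad \Omega_{H,c}=\big\{v_c^\top(a-\nu R_H(b))\ge-\nu/2\big\}.$$
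Since $|\Sigma_\pi|$ is bounded away from zero outside $J_\pi$, we can fix $\nu$ so small that, for all $\pi$,
$$\Sigma_\pi(b)+\nu\sum_cv_c^\top R_{\pi(c)}'(b)\ne0\quad\text{for }b\notin J_\pi. \tag{16}$$

*Statement 1.* The numbers $v_c^\top(a-\nu R_H(b))$ sum to zero over $c$. Thus the one belonging to a maximizer of $\phi_{H,c}$ is nonnegative. They are Lipschitz in $\xi$, which gives the required ball. The case $e=L$ is the same with $R_H=0$.

*Statement 2.* Fix $\mathcal L$ and $\xi$, and call a listed pair *active* if $\xi\in\Omega_{H,c}$. We first show that no nontrivial nonnegative combination of the active gradients vanishes.

In such a combination, the $a$-component forces all $e+1$ values of $c$ to occur. This is impossible when $e=L$. When $e=L-1$, the list must be $\{(\pi(c),c)\}_c$ for an injective $\pi$, and the coefficients must be proportional to $\gamma_{\pi(c),c}$. The $b$-component and (16) then give $b\in J_\pi$. On $J_\pi$, activity of all pairs means that $v_c^\top a\ge\nu/2$ for every $c$. This contradicts $\sum_cv_c=0$.

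By separation, some vector has positive inner product with every active gradient. The sets $\Omega_{H,c}$ are closed, so this constant vector satisfies (7), with suitable constants, on a bounded neighborhood of $\xi$.

We need uniform constants at infinity. On the open set $\{v_c^\top a<-2\}$, no pair with second entry $c$ is active, and the vector $(-v_c,0)$ satisfies (7). If $b$ is present, choose $R>1+\max_H|b_H|$ such that every $R_H$ vanishes outside $[-R,R]$. On $\{|b|>R\}$, the vector $(0,-\operatorname{sign}b)$ satisfies (7).

These open sets have a compact complement, which is covered by finitely many of the bounded neighborhoods above. The conditions in (7) are convex in $\omega_{\mathcal L}$. A partition of unity on this finite cover therefore gives $\omega_{\mathcal L}$. There are finitely many lists, so the constants can be taken common to all of them. ∎

### E. Proof of Theorem 3

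*The voter.* Let $\mathcal H$ be the set of all subsets of $N-k$ units. Each unit outputs a pair $(H,c)\in\mathcal H\times\{0,\dots,L\}$. The voter *lists* $(H,c)$ if every member of $H$ outputs that pair. Different listed pairs have disjoint sets $H$, so the list $\mathcal L$ has at most $L$ entries.

At an equilibrium $z\in\Lambda$, choose an $L$-dimensional subspace $I\subset\operatorname{im}G(z)$ whose image in $T_zX/S_z$ has dimension $e\ge\max\{1,L-1\}$. For large $K$, the Hessian of $V$ is positive definite on $I\cap S_z$ and negative definite on a complement of it in $I$. Hence there are input fields $g_1,\dots,g_L$ such that $(L_{g_l}h_i(z))_{il}$ is the matrix $D$ of Lemma 6. Set
$$\xi=(h_1,\dots,h_L)/\delta,\qquad \sigma=D\,\omega_{\mathcal L}(\xi),$$
ignoring pairs with $c>e$. Then (5) follows from (7).

At a closed orbit, use Case 2 of Appendix C with one input field for each $H\in\mathcal H$. If $(H,c)$ is listed with $c\in\{0,1\}$, define $\sigma_H$ by (6) with $c$ in place of the relay output. Otherwise put $\sigma_H=0$. Again (5) holds.

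*The units.* Time is divided into slots, assigned cyclically to the sets $H$. At each sampling time in a slot of $H$, every healthy unit outputs $(H,c)$, where $c$ is chosen as follows.

- In $O_\Gamma$ for an equilibrium $\Gamma$, it is the least maximizer of $\phi_{H,c}(\xi)$.
- In $O_\Gamma$ for a closed orbit $\Gamma$, it is $1$ if $h_H\ge0$ and $0$ otherwise.
- Elsewhere, it is $0$.

Some $H$ consists entirely of healthy units. Its pair is listed throughout its slots. We show that executions restricted to these slots are escaping.

*Escape from an equilibrium.* Within distance $r$ of $z$, for fixed $\alpha$,
$$\delta\dot\xi=\alpha\big(\omega_{\mathcal L}(\xi)+O(r)\big),$$
uniformly in $\delta$ and $q$. Choose $r$ so that $\dot\phi_{H,c}\ge\alpha c_0/(2\delta)$ whenever $(H,c)$ is listed and $\xi\in\Omega_{H,c}$. Given $\delta$, choose $\Delta\le1$ so that $\xi$ moves by less than $c_0$ in one period.

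By Lemma 6, the selected pair remains active throughout the period. Hence $\max_c\phi_{H,c}$ increases by at least $\alpha c_0\Delta/(2\delta)$ in every full period spent within distance $r$ of $z$. This maximum is Lipschitz in $\xi$, so its oscillation on that neighborhood is at most $C/\delta$. The length of any stay there is therefore bounded independently of $\delta$.

*Escape from a closed orbit.* Require also that $\Delta\le|I_H|/4$ for all the intervals $I_H$. At the first sampling time in a crossing of $I_H$, we have $(2c-1)h_H\ge0$. From then on, (15) holds with $c$ in place of $q_j$, and later samples select the same $c$. The crossing continues for a time of at least $|I_H|/4$. For small $r$, this contradicts $|h_H|=O(r)$.

*Convergence.* Fix $\alpha$ and $\delta$ by Lemma 5, and then fix $\Delta$. Let the slot length be a multiple of $\Delta$ exceeding $T_{W_1}$. For any signal, solutions from a compact set enter the invariant set $\{W\le W_1\}$ in uniform time. The next full slot of a healthy $H$ brings them to $\{W\le W_0\}$. This proves (P2). ∎

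### F. Proof of Lemma 7

Take a handle decomposition of $M$ with exactly $|\mathcal A|$ zero-handles. Cutting a factor $D^2$ of the cocore or of the core into a smaller disc and an annulus gives two rules.

- **(R1)** For $1\le j\le n-2$, a $j$-handle is a round $j$-handle followed by a $(j+2)$-handle.
- **(R2)** For $j\ge3$, a $j$-handle is a $(j-2)$-handle followed by a round $(j-1)$-handle.

Repeated use of (R1) leaves the zero-handles, round handles of positive index, and ordinary handles of index at least $\max\{1,n-1\}$.

Now suppose that $n\ge4$ and $\chi(M)=|\mathcal A|$. Start again from the original decomposition. For $j=n,n-1,\dots,3$, order the ordinary handles by index, with handles of equal index disjoint. Apply (R2) to all $j$-handles. The resulting round handles are attached last, so we set them aside and continue with the remaining manifold.

This expresses $M$ as a manifold $M'$ followed by round handles of index at least $2$, where $M'$ has only handles of index $0$, $1$, and $2$. It is connected, since attaching handles of index at least $2$ does not join components. Round handles do not change the Euler characteristic. Thus $M'$ has equally many $1$-handles and $2$-handles.

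Apply (R1) to each $1$-handle of $M'$, and attach all the round $1$-handles first. The attaching circles of the $2$-handles can be moved off the belt spheres of the new $3$-handles, since $1+(n-4)<n-1$. They can therefore be moved off those handles altogether. We now have equally many $2$-handles and $3$-handles, attached along disjoint regions. Attach them one pair at a time.

Each intermediate manifold has a decomposition with indices at most $2$. Indeed, a round $1$-handle is a $1$-handle followed by a $2$-handle, and together with its own $3$-handle it is the original $1$-handle. Each intermediate manifold is also connected. Read from its boundary, it has only handles of index at least $n-2\ge2$, so that boundary is connected. Lemma 2 therefore replaces each pair by a round $2$-handle. Only zero-handles and round handles of positive index remain.

In either case, the usual passage from handles to functions [18], [21] gives a function $P$. It has a minimum of value zero in each zero-handle and one critical point or circle of the form (8) in each other handle. A diffeomorphism of $M$ moves the set of minima to $\mathcal A$. ∎

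### G. Proof of Theorem 4

*Necessity.* All possible equilibria lie in $M$ or in the zero section of $TM$, so we may take $d=n$ in Theorem 1. Suppose that a smooth feedback stabilizes $\mathcal A$ locally and has no other equilibrium. We show that $\chi(M)=|\mathcal A|$.

For a first-order plant, Lemma 1 and the Poincaré–Hopf theorem give $\chi(M)=(-1)^n|\mathcal A|$.

For a second-order plant, write the closed loop in coordinates as $(\dot y,\dot v)=(v,a(y,v))$. Then $b(y)=a(y,0)$ is a vector field on $M$ whose zero set is $\mathcal A$. The homotopy $(v,a(y,tv))$, $0\le t\le1$, has a fixed zero set. The closed-loop index at a target point is thus that of $(v,b(y))$, which is $(-1)^n$ times the index of $b$. By Lemma 1, the closed-loop index is $1$. Hence again $\chi(M)=(-1)^n|\mathcal A|$.

Closed manifolds of odd dimension have $\chi=0$. So $n$ is even and $\chi(M)=|\mathcal A|$. Theorem 1 now gives necessity in parts 2 and 3.

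*Sufficiency.* Take $P$ from Lemma 7, with only circles if $n\ge4$ and $\chi(M)=|\mathcal A|$. Choose a metric that is standard in the coordinates (8). Put $Y=-\nabla P+Y_0$, where $Y_0$ is rotation along each circle factor, multiplied by a cutoff equal to $1$ near the critical circle. Then $L_YP=-|\nabla P|^2$. The undesired critical points and circles are hyperbolic for $Y$, with $\dim y_-$ unstable directions.

If $n=2$ and $\chi(M)=|\mathcal A|$, then $M$ is $\mathbb S^2$ with two targets or $\mathbb{RP}^2$ with one. In these cases use $P=1-y_0^2$ on $\mathbb S^2$, with the targets at the poles, and let $Y_0$ be rotation about the $y_0$-axis. Both descend to $\mathbb{RP}^2$. The only undesired critical set is the equator, which is a hyperbolic repelling orbit.

For a first-order plant, assign $\dot x=Y(x)$ and take $W=P$. Assumption 1 holds with $e(\Gamma)$ equal to the number of unstable directions.

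For a second-order plant, put $z=\dot y-Y(y)$ and assign the acceleration so that $\nabla_{\dot y}z=-z$. The proper function $W=P+|z|^2/2$ satisfies
$$\dot W=-|\nabla P|^2+\langle\nabla P,z\rangle-|z|^2\le-\tfrac12\big(|\nabla P|^2+|z|^2\big).$$
The undesired sets are those of $Y$, lifted to $z=0$. They are hyperbolic because the linearization is block triangular and $z$ contracts.

At an equilibrium, the unstable coordinates are $y_-+z_-/3$, so $e(\Gamma)=\dim y_-$. At a closed orbit, suppose that every input field were tangent to the stable manifold along $\Gamma$. The spaces $S_z$ are invariant under the linearized flow, so the brackets of these fields with $f_0$ would be tangent as well. For a second-order system, these fields and brackets span the whole tangent space. This is impossible at an unstable orbit, so $e(\Gamma)\ge1$.

Thus Assumption 1 holds for both kinds of plant. At each undesired equilibrium, $\operatorname{rank}G=n$ and $e(\Gamma)\ge n-1$. If $k\le n-1$, apply Theorem 2 to $k+1$ relays and ignore the other units. If $N-k>N/(n+1)$, then $L\le n$ and Theorem 3 applies. If $\chi(M)=|\mathcal A|$, there is no undesired equilibrium, and both theorems apply to every $k<N$. ∎

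### H. Proof of Proposition 1

The functions $\psi$ and $y$ do not depend on the sign of $\tilde Q$, so neither does the controller. In the coordinates $x=(y,\dot y)$, we have $g_i=(0,b_i)$ near each undesired equilibrium. The vectors $b_i$ are linearly independent, with $m_{ii}=21/16$ and $m_{ij}=27/16$ for $i\ne j$. Thus (12) holds, and Appendix C gives tolerance of two faults.

For the last statement, take $U_\Gamma$ in Appendix B small and contained in $\{\beta=1\}$. There $V$ is quadratic, $g_i$ is constant, and $h_i$ is linear. Fix a signal $q$. Two solutions $x,x'$ in $U_\Gamma$ satisfy, for some $c'>0$,
$$\frac d{dt}V(x-x')\le-c'|x-x'|^2-\alpha\sum_i\big(h_i(x)-h_i(x')\big)\big(\sigma_i(x,q)-\sigma_i(x',q)\big)\le-c'|x-x'|^2,$$
because $\sigma_i$ is nondecreasing in $h_i$. If $V(x-x')$ is ever negative and both solutions remain in $U_\Gamma$, then $V(x-x')$ tends to $-\infty$. This is impossible on a bounded set.

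Since $V(g_1)<0$, each line parallel to $g_1$ contains at most one state from which the solution remains in $U_\Gamma$ after a given integer time. The set of these states is closed, and it is null by Fubini's theorem. The solution maps are diffeomorphisms onto their images, so the corresponding initial states also form a null set.

By the first step of Appendix B, a solution that does not converge has an infinite episode. It therefore remains in some $U_\Gamma$ after some integer time. The nonconvergent initial states thus lie in a countable union of null sets. ∎
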